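\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Counting the Infinite Gains of Finite-Time Controllers: Geometric Conditions and Minimal Designs for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines in how many directions a continuous static state feedback must fail to be Lipschitz in order to stabilize a controllable linear system in finite time, with a settling time that is bounded near the origin. The answer is two for single-input systems of order at least two, and one in all other cases. We first derive the necessary conditions. We then construct controllers that attain these numbers, are smooth outside the origin, and meet any prescribed global bound on the settling time. In the controllable canonical form, the infinite gains can be confined to the last state and any one other state. A planar example shows that the assumption on the settling time cannot be dropped.
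\end{abstract}

\section{Introduction}
Finite-Time Stability (FTS) cannot be obtained from a Lipschitz vector field, so every finite-time controller has an infinite gain at the equilibrium. Scalar systems were characterized in \cite{haimo}, and the Lyapunov theory was developed in \cite{bb00}. Controllable linear systems have been stabilized in finite time using homogeneity \cite{bb05}, recursive design \cite{hong}, implicit Lyapunov functions \cite{korobov,pep} and, recently, optimal control \cite{wcm}. The settling time can also be bounded independently of the initial state \cite{polyakov}. On the side of limitations, the authors in \cite{abdel} bound the arrival time from below in terms of the growth of the vector field. Such bounds involve only the norm of the state, and do not say which gains have to be infinite.

In \cite{gp}, the authors emphasized that a scalar FTS system must have infinite slope at the origin, and went on to design controllers for linear controllable systems. In this paper, we ask what the slope condition becomes for these systems: of the $n$ gains of a state feedback, how many must be infinite, and which? The term $x\|x\|^{\alpha-1}$ used in \cite{gp} and the controller $-\sum_i k_i\sign(x_i)|x_i|^{\alpha_i}$ of \cite{bb05} both have $n$ infinite gains. We show that, if the settling time is required to be bounded near the origin, the minimum is two for a single input and $n\ge2$, and one otherwise. For example, a chain of one hundred integrators can be brought to rest within one second, from every initial state, by a continuous feedback in which ninety-eight of the gains are uniformly as small as we please and tend to zero at the origin.

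The closest results that we know concern special structures. The error dynamics of homogeneous observers \cite{pfm} are non-Lipschitz in only one variable, which gives an example with one infinite gain when every state is actuated. For a class of Lur'e systems with piecewise continuous nonlinearities, the authors in \cite{mpz} proved that the state converges in finite time only if the output entering the nonlinearity determines the whole state. For a linear spring with fractional-power damping, only exceptional orbits stop in finite time \cite{ad,vazquez}. We are not aware of an earlier design for general controllable systems in which the number of infinite gains is independent of $n$.

Section \ref{s:ov} fixes the terminology. Section \ref{s:nec} gives the necessary conditions and the planar example. In Section \ref{s:two} we construct the single-input controller. Section \ref{s:lti} treats several inputs and states the general result. Section \ref{s:con} lists the questions that remain open.

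\section{Overview of Finite-Time Stability}\label{s:ov}
Throughout, we consider
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,
\end{equation}
with $(A,B)$ controllable and $\operatorname{rank}B=m$. Following \cite{bb00}, a continuous map $u:\mathbb R^n\to\mathbb R^m$ with $u(0)=0$ is a \emph{finite-time controller} if the closed-loop solutions are unique in forward time and:
\begin{enumerate}
\item the origin is Lyapunov stable;
\item for all $x$ near the origin, the first time $T(x)$ at which the solution from $x$ reaches the origin is finite.
\end{enumerate}
The controller is \emph{uniform} if the settling time $T$ is bounded on some neighborhood of the origin. It is a \emph{fixed-time controller} if $T$ is defined and bounded on $\mathbb R^n$. Every controller certified by the usual Lyapunov test is uniform:

\begin{theorem}[\cite{bb00}]
Suppose that solutions are unique in forward time, and that a continuous positive definite $V$ satisfies $\dot V\le-cV^\alpha$ near the origin, with $c>0$ and $0<\alpha<1$. Then the origin is finite-time stable, and $T\le V^{1-\alpha}/(c(1-\alpha))$ near the origin.
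\end{theorem}

\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, the measure of a set of times $\mathcal I$ is $|\mathcal I|$, and smooth means $C^\infty$. We say that $u$ has \emph{finite gain along} $y\in\mathbb R^n$ if there is an $L$ such that
\[
\|u(x+\lambda y)-u(x)\|\le L|\lambda|
\]
for all sufficiently small $\|x\|$ and $|\lambda|$. The gain \emph{in $x_i$} is the gain along the $i$-th coordinate vector. The directions of finite gain form a subspace $E(u)$. Moving along a basis of it shows that $\|u(x+y)-u(x)\|\le L'\|y\|$ for small $x$ and small $y\in E(u)$. We call
\[
N(u)=n-\dim E(u)
\]
the \emph{number of infinite gains}. It is unchanged by invertible linear changes of the state and input, and by adding a linear feedback.

\section{Necessary Conditions on the Gains}\label{s:nec}
\subsection{Geometric Conditions for FTS}
The first condition is an application of Liouville's volume formula. For $n=1$ it is the slope condition, read as unboundedness of the difference quotients.

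\begin{theorem}\label{t:liou}
If $u$ is a finite-time controller for \eqref{sys}, then $E(u)$ does not contain the range of $B$. In particular, $N(u)\ge1$.
\end{theorem}
\begin{proof}
Suppose that it does. Let $u_\delta$ be a mollification of $u$ and $f_\delta=Ax+Bu_\delta$. There are a ball $\mathcal B$ about the origin and a constant $L$ such that, on $\mathcal B$ and for all small $\delta$,
\[
\operatorname{div}f_\delta=\tr A+\tr\Big(\frac{\partial u_\delta}{\partial x}B\Big)\ge-L .
\]
Choose a closed ball $\mathcal B_0$ about the origin whose closed-loop solutions stay in $\frac12\mathcal B$ and reach the origin.

Solutions that are unique in forward time depend continuously on the initial state and on the vector field, uniformly on compact time intervals \cite[Ch.~II, Thm.~3.2]{hartman}. Hence the sets $\{x\in\mathcal B_0:T(x)\le k\}$, $k\in\mathbb N$, are compact. One of them, say $\mathcal K$, has positive volume. For small $\delta$, the solutions of $\dot x=f_\delta$ from $\mathcal K$ stay in $\mathcal B$ up to time $k$, and their values at time $k$ tend uniformly to zero as $\delta\to0$. By Liouville's formula, however, these values fill a set of volume at least $\exp(-Lk)\operatorname{vol}\mathcal K$. This is a contradiction.
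\end{proof}

The second condition has no scalar counterpart.

\begin{theorem}\label{t:nec}
Let $m=1$ and $n\ge2$. If $u$ is a finite-time controller with $N(u)=1$, then $T(x)\to\infty$ as $x\to0$ in $E(u)\setminus\{0\}$. Hence every uniform finite-time controller has $N(u)\ge2$.
\end{theorem}
\begin{proof}
By Theorem \ref{t:liou}, we can write $x=y+vB$ with $y\in E(u)$ and $v\in\mathbb R$. Near the origin, the closed loop satisfies
\[
\dot y=A_0y+b_0v,\qquad |\dot v-\phi(v)|\le L\|y\|,
\]
where $A_0,b_0$ are constant and $\phi(v)$ is the value of $\dot v$ at $y=0$.

Suppose that a sequence of nonzero states in $E(u)$ tends to zero and has settling times at most $T_0$. By stability, the corresponding solutions tend uniformly to zero. Consider one of them, with settling time $T$, and put $\rho(t)=\max_{[t,T]}|v|$. Integrating backward from $y(T)=0$ gives
\begin{equation}\label{back}
L\|y(t)\|\le C(T-t)\rho(t),
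\end{equation}
where $C>0$ is the same for the whole sequence. In particular, $\rho(t)>0$ for $t<T$.

Let $t_0<T$ be a zero of $v$, and put $\tau=T-t_0$ and $\rho_0=\rho(t_0)$. On $[t_0,T]$ we have $|\dot v-\phi(v)|\le C\tau\rho_0$. Each nonzero value of $v$ on this interval is first taken with $v\dot v\ge0$ and last taken with $v\dot v\le0$. Therefore
\begin{equation}\label{updown}
|\phi|\le C\tau\rho_0\quad\text{on the set } v([t_0,T]).
\end{equation}
It follows that $|\dot v|\le2C\tau\rho_0$, so $\rho_0\le2C\tau^2\rho_0$ and $\tau\ge(2C)^{-1/2}$. Thus the zeros of $v$ do not accumulate at $T$.

Since $v(0)=0$, we may take $t_0$ to be the last zero before $T$. By passing to a subsequence, and by symmetry, we may assume that $v>0$ on $(t_0,T)$ for all our solutions. Let $G(r)=\max_{[0,r]}|\phi|+CT_0r$, an increasing function. By \eqref{back}, $|\dot v|\le G(\rho(t))$ on $[t,T]$ for $t\ge t_0$. Hence $\rho$ is Lipschitz and $-\dot\rho\le G(\rho)$ almost everywhere on $[t_0,T]$. By \eqref{updown}, $G(\rho_0)\le2CT_0\rho_0$. These two facts give
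\[
T_0\ \ge\ \int_0^{\rho_0}\frac{dr}{G(r)}\ \ge\ \frac{\rho_0}{G(\rho_0)}\ \ge\ \frac1{2CT_0}.
\]
The first inequality shows that $1/G$ is integrable at zero. Since $\rho_0\to0$ along the sequence, the integral tends to zero, which contradicts the lower bound.
\end{proof}

\subsection{Example: A Linear Spring That Stops}
Uniformity is essential in Theorem \ref{t:nec}. Consider the double integrator with a feedback that is linear in the position:
\begin{equation}\label{osc}
\dot x=v,\qquad\dot v=-x-f(v).
\end{equation}
Let $f$ be odd, with $f(v)=16v^{3/2}+4v^{1/2}h(v)$ for $v>0$. Here $h:(0,\infty)\to[0,1]$ is smooth and vanishes at the points $4^{-k}$, $k\in\mathbb Z$. Put $c_k=8^{-k}$ and $\mathcal J_k=[4^{-k-1},4^{-k}]$. We take $h=1$ outside neighborhoods of these points that are so small that
\begin{equation}\label{notch}
\int_{\mathcal J_k}\frac{v\,dv}{f(v)}\le\frac{c_k}4\qquad(k\in\mathbb Z).
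\end{equation}
This is possible because $h\equiv1$ would give at most $c_k/6$.

\begin{theorem}\label{t:osc}
The feedback in \eqref{osc} is a finite-time controller with one infinite gain, and every solution reaches the origin in finite time.
\end{theorem}
\begin{proof}
The energy $x^2+v^2$ is nonincreasing, which gives stability and uniqueness at the origin. At the other points of $\{v=0\}$ we have $\dot v\ne0$, and $dx/dv=-v/(x+f(v))$ is Lipschitz in $x$. Elsewhere the system is smooth. So solutions are unique in forward time.

Consider a solution starting with $x<0$ and $v\ge0$. While $x<0$, the velocity becomes and stays positive. It cannot fall through the level $4^{-k}$ while $x<-16c_k$, since $\dot v>0$ there. Hence, for all large $k$, the solution reaches $x=-16c_k$, and the passage from $-16c_{k-1}$ to $-16c_k$ takes at most $16c_{k-1}4^k=128\cdot2^{-k}$. So it reaches $x=0$ in finite time.

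Suppose also that it starts at $(x_0,0)$, with $-c_l\le x_0<-c_{l+1}$. If $x\ge-c_k$ and $v\in\mathcal J_k$, then $f(v)\ge2c_k$ and so $\dot v\le-f(v)/2$. Therefore, once $x\ge-c_k$, the velocity cannot enter $\mathcal J_k$ from below. By \eqref{notch}, $x$ gains at most $c_k/2<c_k-c_{k+1}$ while $v$ descends through $\mathcal J_k$. By induction on $k>l$, we get $v\le4^{-k}$ whenever $-c_k\le x<0$. So this solution arrives at $x=0$ with $v=0$.

Finally, a solution with $x\ge0$ and $v>0$ has $\dot v\le-x$ and increasing $x$, so it reaches the $x$-axis in finite time. The symmetry $(x,v)\mapsto(-x,-v)$ covers the remaining cases.
\end{proof}

By Theorem \ref{t:nec}, the settling time from $(x_0,0)$ tends to infinity as $x_0\to0$.

\section{A Controller With Two Infinite Gains}\label{s:two}
Let $m=1$ and $n\ge2$, and take \eqref{sys} in controllable canonical form:
\begin{equation}\label{can}
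\dot x_i=x_{i+1}\ \ (i<n),\qquad\dot x_n=\sum_{i=1}^na_ix_i+u .
\end{equation}
Fix any $j<n$. Our controller works like a ratchet. A strong term, which depends only on $x_j$ and $x_n$, alternates in sign as $x_j$ moves. It vanishes at closely spaced levels of $x_n$, which we call gates. A weak term, which depends on the whole state, decides in which direction a gate can be crossed. Together they act like a sliding-mode relay \cite{utkin}. The alternating term is related to dither \cite{zames}, but it is generated by the state. We also borrow the implicit Lyapunov function of \cite{korobov,pep}, and we analyze the loop over short intervals in the sample-and-hold spirit of \cite{clss}.

\subsection{Controller Design}
\emph{The Lyapunov function.} Write $y=(x_1,\dots,x_{n-1})$ and $v=x_n$, so that $\dot y=Jy+bv$ is a chain of $n-1$ integrators. Choose a row $K$ such that all eigenvalues of $F=J+bK$ equal $-1$, and $P>0$ with $PF+F^TP\le-P$. Define
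\[
W=y^TPy,\qquad s=v-Ky,\qquad Q=W+s^2 .
\]
The quadratic form $Q$ defines an inner product $\langle\cdot,\cdot\rangle_Q$ and a norm $\|\cdot\|_Q$. Fix $C\ge1$ such that $|v|$, $|K(Jy+bv)|$ and $2|y^TPb|$ are at most $C$ on $\{Q\le2\}$, and set
\[
\theta=\frac1{3000C},\qquad\tau_0=\frac\theta{10C},\qquad\gamma=\frac{\tau_0}{16C}.
\]
Let $H=\diag(n-1,\dots,1,0)$. Fix $0<\mu\le1/(4n)$ with $\mu\|H\|_Q\le1/2$. For a parameter $\ell_0\in(0,1]$ and $r>0$, put
\[
\ell(r)=\frac{\ell_0}{r^\mu+r^{-\mu}},\quad D(r)=r\diag\big(\ell(r)^{n-1},\dots,\ell(r),1\big).
\]
Note that $\ell\le1$ and that $\kappa(r)=r\ell'(r)/\ell(r)$ lies in $[-\mu,\mu]$. For $x\ne0$, define $V(x)>0$ and $\zeta(x)$ by
\[
\zeta=D(V)^{-1}x,\qquad Q(\zeta)=1,
\]
and set $V(0)=0$. Lemma \ref{l:V} justifies this definition.

\emph{The weak term.} For a parameter $p_*>0$, let $p(r)=p_*r\ell(r)^n$. We have $3/4\le rp'(r)/p(r)\le5/4$, so $p$ is an increasing bijection of $(0,\infty)$.

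\emph{The strong term.} For a parameter $t_*>0$ and $k\in\mathbb Z$, let
\begin{gather*}
t_k=t_*2^{-|k|/2},\qquad\beta_k=2^k/t_k,\qquad p_k=\tfrac12p(2^k/C),\\
Z_k=\max\{|x_{j+1}|:V(x)\le4p^{-1}(4\beta_k)\}.
\end{gather*}
We call $I_k=[2^k,2^{k+1}]$ and $-I_k$ \emph{bands}. Divide each of them into $M_k\ge40C/\theta$ equal \emph{cells}. The endpoints of the cells, together with $0$, are the \emph{gates}. Let $h_k:I_k\to[0,1]$ be smooth and have the same profile on every cell. We require that it vanish near the gates, and that it equal $1$ except on a fraction at most $p_k/\beta_k$ of each cell. For frequencies $\omega_k>0$, define $g(z,0)=0$ and
\[
g(z,v)=\beta_k\,h_k(|v|)\sin(\omega_kz)\qquad\text{for }|v|\in I_k .
\]

\emph{The control law.} Let $\sigma:\mathbb R\to[-1,1]$ be smooth and odd, with $\sigma=1$ on $[\theta,\infty)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-\frac14,\frac14]$ and to $1$ outside $(-\frac12,\frac12)$. With $g=g(x_j,x_n)$ and $p=p(V(x))$, set $w(0)=0$ and
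\begin{equation}\label{law}
u=-\sum_{i=1}^na_ix_i+w,\qquad w=g\,\chi(g/p)-p\,\sigma(s(\zeta)).
\end{equation}
Since $\dot v=w$ and $|g\chi(g/p)-g|\le p/2$, we have
\begin{equation}\label{pawl}
\begin{aligned}
s(\zeta)\le-\theta\ &\Longrightarrow\ \dot v\ge g+p/2,\\
s(\zeta)\ge\theta\ &\Longrightarrow\ \dot v\le g-p/2 .
\end{aligned}
\end{equation}

\begin{theorem}\label{t:two}
Let $1\le j<n$ and $\varepsilon,T_*>0$. The parameters can be chosen so that \eqref{law} is a fixed-time controller for \eqref{can} that is smooth outside the origin and has the following properties.
\begin{enumerate}
\item $T(x)\le T_*$ for all $x$, and $T(x)\to0$ as $x\to0$.
\item For every $i\notin\{j,n\}$,
\[
\Big|\frac{\partial u}{\partial x_i}(x)+a_i\Big|\le\varepsilon\qquad(x\ne0),
\]
and the left side tends to zero as $x\to0$.
\end{enumerate}
\end{theorem}

\subsection{Closed-Loop Analysis}
The proof rests on four lemmas. The parameters will be fixed in the order $\ell_0$, $p_*$, $t_*$, $\omega_k$, $M_k$.

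\begin{lemma}\label{l:V}
The function $V$ is well defined, continuous, radially unbounded and smooth outside the origin. If $x\ne0$, $r>0$ and $\xi=D(r)^{-1}x$, then
\begin{gather}
Q(\xi)=(V/r)^c\quad\text{for some }c\in[1,3],\label{QV}\\
|s(\zeta)-s(\xi)|\le3|Q(\xi)-1| .\label{sz}
\end{gather}
Moreover,
\begin{equation}\label{dV}
\frac{dV}V=\frac{\langle\zeta,D(V)^{-1}dx\rangle_Q}{\langle\zeta,(I+\kappa H)\zeta\rangle_Q},
\end{equation}
where the denominator lies in $[\frac12,\frac32]$. There is a constant $C_0$ with
\begin{equation}\label{grad}
\frac{\|\nabla V\|}V+\Big\|\frac{\partial\zeta}{\partial x}\Big\|\le\frac{C_0}{V\ell(V)^{n-1}} .
\end{equation}
\end{lemma}
\begin{proof}
Fix $x\ne0$ and regard $\xi$ as a function of $\lambda=\log r$. Then $d\xi/d\lambda=-(I+\kappa H)\xi$ with $\|\kappa H\|_Q\le1/2$, so $d\log Q(\xi)/d\lambda\in[-3,-1]$. This gives existence and uniqueness of $V$, its smoothness by the implicit function theorem, and \eqref{QV}. Taking $r=1$ in \eqref{QV} gives continuity at the origin and radial unboundedness.

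Next, $\|d\xi/d\lambda\|_Q\le\frac32\|\xi\|_Q\le-3\,d\|\xi\|_Q/d\lambda$. Integrating between $\log r$ and $\log V$ gives
\[
\|\zeta-\xi\|_Q\le3\big|\|\xi\|_Q-1\big|\le3|Q(\xi)-1|,
\]
which implies \eqref{sz}. Finally,
\[
d\zeta=D(V)^{-1}dx-(I+\kappa H)\zeta\,dV/V,\qquad\langle\zeta,d\zeta\rangle_Q=0 .
\]
These identities give \eqref{dV}. They also give \eqref{grad}, because $\|D(V)^{-1}\|=1/(V\ell(V)^{n-1})$.
\end{proof}

The next lemma shows that an arbitrarily weak bias $p_k$ is enough to cross a band at an average speed comparable to $\beta_k$.

\begin{lemma}\label{l:band}
Let $d=n-j$. For each $k$, one can choose $\omega_k$ and then $M_k$ so that the following holds. Let $z$ be smooth on an interval $\mathcal I$, and put $v=z^{(d)}$. Suppose that $|v|\in I_k$ and $|\dot z|\le Z_k$ on $\mathcal I$. Suppose also that $\dot v\ge g(z,v)+p_k$ throughout $\mathcal I$, or that $\dot v\le g(z,v)-p_k$ throughout $\mathcal I$. Then $|\mathcal I|\le50t_k$.
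\end{lemma}
\begin{proof}
Since $g(-z,-v)=-g(z,v)$, it suffices to treat the first case. Suppose that the hypotheses hold on a closed interval $\mathcal I$ of length $50t_k$. Let $\varphi=\omega_kz$ and
\[
\mathcal G=\{t\in\mathcal I:\sin\varphi(t)\ge1/4\}.
\]

We first choose $\omega_k$, independently of $z$, so that $|\mathcal G|\ge7t_k$. If $d=1$, then $\varphi$ is monotone and its speed varies by at most a factor of two. Each full turn of $\varphi$ lasts at most $2\pi/(\omega_k2^k)$, and at least one fifth of its duration belongs to $\mathcal G$. So every large $\omega_k$ works.

If $d\ge2$, the indicator function of $\mathcal G$ is at least
\[
\tfrac23(\sin\varphi-\tfrac14)(\sin\varphi+1)=\tfrac16+\tfrac12\sin\varphi-\tfrac13\cos2\varphi .
\]
Van der Corput's lemma \cite[Ch.~VIII, \S1.2]{stein} states that $|\varphi^{(d)}|\ge\lambda$ on an interval implies $|\int\exp(i\varphi)\,dt|\le C_d\lambda^{-1/d}$, where $C_d$ depends only on $d\ge2$. We apply it to $\varphi$ and $2\varphi$ with $\lambda=\omega_k2^k$. Since $50/6>7$, every large $\omega_k$ works again.

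We now choose $M_k$. As $z^{(d)}$ has no zeros, Rolle's theorem splits $\mathcal I$ into at most $d$ intervals on which $\varphi$ is strictly monotone. On each of them, $\varphi$ varies by at most $50\omega_kZ_kt_k$. Hence the number of components of $\mathcal I\setminus\mathcal G$ has a bound $L_k$ that is independent of $z$ and $M_k$. Take $M_k\ge\max\{5L_k,40C/\theta\}$.

On the band containing $v$, let $\Phi$ be a primitive of $1/(\frac14\beta_kh_k(|v|)+p_k)$. Its increment over the band is
\[
\Lambda\le2^k\Big(\frac4{\beta_k}+\frac{p_k}{\beta_k}\cdot\frac1{p_k}\Big)=5t_k,
\]
and its increment over each cell is $\Lambda/M_k$. On $\mathcal G$ we have $\frac d{dt}\Phi(v)\ge1$. At a gate we have $\dot v\ge p_k>0$, so $v$ never crosses a gate downward. Therefore $\Phi(v)$ loses at most $\Lambda/M_k$ on each component of $\mathcal I\setminus\mathcal G$. It follows that
\[
7t_k\le|\mathcal G|\le\Lambda+L_k\Lambda/M_k\le6t_k,
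\]
which is a contradiction.
\end{proof}

\begin{lemma}\label{l:reach}
Given $\ell_0$ and $p_*$, let $t_*$ be sufficiently small, and choose $\omega_k,M_k$ by Lemma \ref{l:band}. Then the following holds for every $r>0$. If a closed-loop solution satisfies $r/2\le V\le2r$ and $|s(\zeta)|\ge\theta$ on an interval $\mathcal I$, then $|\mathcal I|<\gamma\ell(r)$.
\end{lemma}
\begin{proof}
The sign of $s(\zeta)$ is constant on $\mathcal I$. We treat $s(\zeta)\le-\theta$; the other case is the same. By \eqref{pawl}, $\dot v>0$ at every gate. Hence $v=0$ at most once, and the times spent in any one band form an interval. Since $|v|\le CV$, only bands with $2^k\le2Cr$ are visited, and $p(V)/2\ge p_k$ while $|v|\in I_k$.

Put $\bar p=p(r/2)$. If $4\beta_k\le\bar p$, then $\dot v\ge\bar p/4$ in the bands $\pm I_k$, and the time spent in each is at most $t_k\cdot4\beta_k/\bar p$. If $4\beta_k>\bar p$, then $V\le2r<4p^{-1}(4\beta_k)$. Thus $|x_{j+1}|\le Z_k$, and Lemma \ref{l:band} applies with $z=x_j$. Combining the two cases,
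\[
|\mathcal I|\le100\sum_{2^k\le2Cr}t_k\min\big\{1,(4\beta_k/\bar p)^{1/4}\big\}.
\]
For $r\le1$, the first entry of the minimum gives $|\mathcal I|\le C_1t_*r^{1/2}$. For $r\ge1$ we use the second entry, together with
\[
\bar p\ge p(1/2)\,r^{3/4},\qquad t_k\beta_k^{1/4}\le t_*^{3/4}2^{-|k|/8},
\]
to get $|\mathcal I|\le C_1t_*^{3/4}r^{-3/16}$. The constant $C_1$ is independent of $r$ and $t_*$. Since $\ell(r)\ge\frac12\ell_0\min\{r^\mu,r^{-\mu}\}$ and $\mu\le1/8$, a small $t_*$ works for all $r$.
\end{proof}

\begin{lemma}\label{l:step}
With the parameters of Lemma \ref{l:reach}, let $q=(1-\tau_0/8)^{1/3}$. A solution with $V(x(0))=r>0$ reaches $\{V\le qr\}$ within time $\tau_0\ell(r)$, and $V\le2r$ until then.
\end{lemma}
\begin{proof}
Put $\xi(\tau)=(\eta,\nu)=D(r)^{-1}x(\ell(r)\tau)$, so that $\nu=v/r$. In this proof, $Q$, $W$ and $s$ without an argument are evaluated at $\xi(\tau)$, and a prime denotes $d/d\tau$. Initially $Q=1$, and
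\[
\eta'=J\eta+b\nu=F\eta+bs .
\]
Consider the largest interval $[0,\tau_1]\subset[0,\tau_0]$ on which
\[
1-\tau_0/8\le Q\le1+\theta .
\]
On it, Lemma \ref{l:V} gives $r/2\le V\le2r$ and $|s(\zeta)-s|\le3\theta$. We also have
\begin{equation}\label{Wdot}
W'\le-W+C|s|\le2C .
\end{equation}

Let $\delta=\nu-K\eta(0)$, so that $|\delta-s|\le C\tau_0=\theta/10$. If $|\delta|\ge5\theta$, then $|s(\zeta)|\ge\theta$ and $s(\zeta)$ has the sign of $\delta$. By \eqref{pawl}, a gate at which $|\delta|\ge5\theta$ can therefore be crossed only toward $\delta=0$. Since $|K\eta(0)|\le C+1$ and $|\delta|\le2$, the levels that matter have $|\nu|\le4C$. A cell meeting these levels has length at most $4C/M_k\le\theta/10$ in the variable $\nu$. Consequently, for $0\le\bar\tau\le\tau\le\tau_1$,
\[
|\delta(\tau)|\le\max\{|\delta(\bar\tau)|,5\theta\}+\theta/10,
\]
and hence, at time $\tau$,
\begin{equation}\label{slip}
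|s|\le\max\{|\delta(\bar\tau)|,5\theta\}+\theta/5 .
\end{equation}

Take $\bar\tau=0$, where $\delta=s$ and $|s|\le1$. By \eqref{slip}, $s^2$ exceeds its initial value by at most $2\theta/5+28\theta^2$. By \eqref{Wdot}, $W$ exceeds its initial value by at most $\theta/5$. Thus $Q\le1+3\theta/5+28\theta^2<1+\theta$ on $[0,\tau_1]$.

Suppose that $Q$ never equals $1-\tau_0/8$ on $[0,\tau_1]$. Then $\tau_1=\tau_0$. By Lemma \ref{l:reach}, there is a time $\bar\tau\le\gamma$ at which $|s(\zeta)|<\theta$, and so $|\delta(\bar\tau)|<5\theta$. On $[\bar\tau,\tau_0]$, inequality \eqref{slip} gives $|s|\le6\theta$. There $W\ge3/4$, and \eqref{Wdot} gives $W'\le-1/2$. At time $\tau_0$ we obtain
\[
Q\le1+2C\gamma-\tfrac12(\tau_0-\gamma)+36\theta^2\le1-\tau_0/5,
\]
because $2C\gamma=\tau_0/8$, $\gamma\le\tau_0/16$ and $36\theta^2=3\tau_0/25$. This is a contradiction. So $Q=1-\tau_0/8$ at some time in $[0,\tau_1]$, and then $V\le qr$ by \eqref{QV}.
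\end{proof}

\begin{proof}[Proof of Theorem \ref{t:two}]
The function $g$ is smooth for $v\ne0$, and $|g|\le|v|^{1/2}/t_*$ for $|v|\le1$. Near a point $x\ne0$ with $x_n=0$ we have $|g|<p/4$, so the first term of $w$ vanishes. Hence $w$ is smooth outside the origin. It is continuous at the origin because $|w|\le|g|+p$.

Repeated use of Lemma \ref{l:step} gives values $r_0=V(x(0)),r_1,r_2,\dots$ of $V$ with $r_{i+1}\le qr_i$. The $i$-th step lasts at most $\tau_0\ell(r_i)$, and $V\le2r_i$ during it. Since $\ell(r)\le\ell_0\min\{r^\mu,r^{-\mu}\}$, summing two geometric series shows that the solution reaches the origin, with
\[
T(x)\le\frac{2\tau_0\ell_0}{1-q^\mu}\min\{1,V(x)^\mu\}.
\]
The constants $\tau_0,q,\mu$ do not depend on $\ell_0$, so a small $\ell_0$ gives the first assertion. The bound $V\le2r_0$ gives Lyapunov stability. It also prevents a solution from leaving the origin, since such a solution would pass through arbitrarily small positive values of $V$. So solutions are unique in forward time.

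Let $i\notin\{j,n\}$. Then $g$ does not depend on $x_i$, and with $\lambda=g/p$ we get
\[
\frac{\partial w}{\partial x_i}=-\big[\lambda^2\chi'(\lambda)+\sigma\big]p'(V)\frac{\partial V}{\partial x_i}-p\,\sigma'\,\frac{\partial s(\zeta)}{\partial x_i}.
\]
The bracket is bounded, because $\chi'$ has compact support. By \eqref{grad} and $Vp'(V)\le\frac54p$,
\[
\Big|\frac{\partial w}{\partial x_i}\Big|\le\frac{C_2\,p(V)}{V\ell(V)^{n-1}}=C_2\,p_*\,\ell(V),
\]
where $C_2$ depends neither on $p_*$ nor on $g$. Choosing $p_*=\varepsilon/C_2$ gives the second assertion.
\end{proof}

Small gains come at a price. If $j\ne1$, then $w$ is odd on the $x_1$-axis, vanishes there only at the origin, and satisfies $|w|\le\varepsilon|x_1|$. A small constant input disturbance $\Delta$ therefore creates an equilibrium with $|x_1|\ge|\Delta|/\varepsilon$. Fixed-time convergence alone thus does not provide the strong disturbance rejection for which finite-time controllers are often chosen.

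\section{Infinite Gains of LTI Systems}\label{s:lti}
\subsection{Multi-Input Case}
With a second input, one combination of the states can be kept very small and used to store the value of the control. Reading this value back takes a single infinite gain.

\begin{theorem}\label{t:multi}
Let $m\ge2$ and $T_*>0$. System \eqref{sys} has a fixed-time controller that is smooth outside the origin, with $T\le T_*$ and $N(u)=1$.
\end{theorem}
\begin{proof}
Linear feedback and linear changes of the state and input turn \eqref{sys} into $m$ independent chains of integrators \cite{brunovsky}. By further linear feedback, we join all chains but the first into one. This leaves two chains, $(\alpha_1,\dots,\alpha_k)$ and $(\tilde\alpha_1,\dots,\tilde\alpha_{n-k})$, with inputs $u_1$ and $u_2$. Put
\[
v=\alpha_k-\tilde\alpha_1,\quad y=(\alpha_1,\dots,\alpha_{k-1},\tilde\alpha_1,\dots,\tilde\alpha_{n-k}).
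\]
Let $w=u_1-\dot{\tilde\alpha}_1$, where $\dot{\tilde\alpha}_1$ stands for $\tilde\alpha_2$, or for $u_2$ if $n-k=1$. For a constant vector $\tilde b$, which is zero if $k=1$, the system becomes
\[
\dot y=Jy+bu_2+\tilde bv,\qquad\dot v=w .
\]

For a parameter $\psi_*>0$, define $z=z(y,v)$ by
\[
v=\psi(y,z):=\psi_*\arsinh\big(z(z^2+\|y\|^2)\big).
\]
The map $\bar x=(y,z)\mapsto(y,v)$ is a homeomorphism of $\mathbb R^n$ that fixes the origin, and it is a diffeomorphism elsewhere. For fixed $v$,
\begin{equation}\label{zy}
\Big\|\frac{\partial z}{\partial y}\Big\|=\frac{2|z|\,\|y\|}{3z^2+\|y\|^2}\le1 .
\end{equation}

We use $Q$, $s$, $V$ and $\zeta$ from Section \ref{s:two} as functions of $\bar x$. Define a row $R$ by $R\bar x=K(Jy+bz)-y^TPb-s(\bar x)$. Along the linear system $\dot y=Jy+bz$, $\dot z=R\bar x$, we have $\dot Q\le-W-2s^2\le-Q$. Let
\[
\bar f(\bar x)=\Big(Jy+bz+\tilde b\psi,\ \frac V{\ell(V)}R\zeta\Big),\qquad\bar f(0)=0,
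\]
and choose the controls
\[
u_2=z,\qquad w=\nabla\psi(\bar x)^T\bar f(\bar x).
\]
They are continuous, and smooth outside the origin. There $\partial\psi/\partial z>0$, so the closed loop reads $\dot{\bar x}=\bar f(\bar x)$.

By the choice of $R$, there is a constant $C_3$ such that
\[
\langle\zeta,D(V)^{-1}\bar f\rangle_Q\le\frac1{\ell(V)}\Big(-\frac12+\frac{C_3|\psi|}{V\ell(V)^{n-2}}\Big).
\]
We have $|\psi|\le\psi_*\arsinh(\|\bar x\|^3)$, and $\|\bar x\|/V$ is bounded. Also, $V\ell(V)^{n-2}$ is at least a positive multiple of $\min\{V^{5/4},V^{3/4}\}$. Hence, given $\ell_0$, a small $\psi_*$ makes the last fraction at most $1/4$ everywhere. Then \eqref{dV} gives
\[
\dot V\le-\frac V{6\ell(V)}=-\frac{V^{1-\mu}+V^{1+\mu}}{6\ell_0}.
\]
This yields stability, forward uniqueness and $T\le3\pi\ell_0/\mu$, which is at most $T_*$ for small $\ell_0$.

It remains to bound the gains. Near the origin, $\nabla\psi=O(V^2)$, $\nabla^2\psi=O(V)$ and $\bar f=O(V/\ell(V))$. By \eqref{grad}, $\partial\bar f/\partial\bar x=O(\ell(V)^{-n})$. Therefore
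\[
\partial w/\partial\bar x=O\big(V^2\ell(V)^{-n}\big)=O(V^{7/4}),
\]
and both controls are Lipschitz functions of $\bar x$ near the origin. By \eqref{zy}, they are Lipschitz in $y$ for fixed $v$, uniformly near the origin. Thus $N(u)\le1$, and Theorem \ref{t:liou} gives equality.
\end{proof}

\subsection{General Controllable Systems}
We can now answer the question raised in the Introduction.

\begin{theorem}\label{t:main}
Let $(A,B)$ be controllable, with $\operatorname{rank}B=m$. The minimum of $N(u)$ over all uniform finite-time controllers for \eqref{sys} equals $2$ if $m=1<n$, and equals $1$ otherwise. For every $T_*>0$, the minimum is attained by a fixed-time controller that is smooth outside the origin and has $T\le T_*$.

Moreover, let $n\ge2$ and $S\subset\{1,\dots,n\}$. System \eqref{can} has a uniform finite-time controller with finite gain in every $x_i$, $i\notin S$, if and only if $S$ contains $n$ and at least one other index.
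\end{theorem}
\begin{proof}
The lower bounds, and the necessity of the conditions on $S$, follow from Theorems \ref{t:liou} and \ref{t:nec}. If $m=1<n$, we pass to the form \eqref{can} and apply Theorem \ref{t:two}. Taking $j\in S\setminus\{n\}$ there proves sufficiency of the conditions on $S$. If $m\ge2$, we apply Theorem \ref{t:multi}. If $n=1$, we assign the closed loop $\dot x=-(\pi/T_*)\sign(x)(|x|^{1/2}+|x|^{3/2})$.
\end{proof}

\section{Conclusions and Future Work}\label{s:con}
We found the least number of infinite gains with which a continuous static feedback can stabilize a controllable linear system in finite time, when the settling time is bounded near the origin. For the controllable canonical form, we also found all sets of states to which these gains can be confined. The single-input controller oscillates on very fine scales, and it is intended to establish what is possible rather than to be implemented as it stands.

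Two questions remain open. Theorem \ref{t:osc} shows that one infinite gain suffices for the double integrator if unbounded settling times are accepted; we do not know whether this holds for longer single-input chains. We also do not know which subspaces of codimension two, other than the coordinate subspaces of \eqref{can}, can occur as $E(u)$ for a uniform single-input controller.

\end{document}
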